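# Convergence and divergence of harmonic stepsizes with a fixed interior target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient method whose stepsize is an inverse harmonic Rayleigh quotient, in the setting that is standard for eigenvalue problems: the target is fixed and lies inside the spectral interval. For every positive definite Hessian and every such target, we show that the gradients can grow faster than any prescribed sequence. In two dimensions this is exceptional: the method converges R-superlinearly for almost all starts and, barring breakdown, for all algebraic data. In three dimensions it can diverge with periodic positive stepsizes, for condition numbers arbitrarily close to one. Our main result is that in every dimension $n\ge5$ it diverges, with positive stepsizes and faster than any prescribed geometric rate, on an open set of problems, targets, and starts. The proof constructs an attracting cycle by an asymptotic expansion and needs no computer assistance.

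## 1 Introduction

We are concerned with the quadratic problem
$$
\min_{\mathbf x\in\mathbb R^n}\ \tfrac12\,\mathbf x^TA\mathbf x-\mathbf b^T\mathbf x,
$$
where $A$ is symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. Given $\mathbf x_0$ and $\beta_0>0$, a gradient method computes
$$
\mathbf x_{k+1}=\mathbf x_k-\beta_k\,\mathbf g_k,\qquad \mathbf g_k=A\mathbf x_k-\mathbf b. \tag{1}
$$
We write $\alpha_k=\beta_k^{-1}$. Ferrandi, Hochstenbach and Krejić [6] have introduced the TBB stepsize
$$
\beta_{k+1}=\frac{\mathbf g_k^T(A-\tau I)\,\mathbf g_k}{\mathbf g_k^T(A-\tau I)A\,\mathbf g_k}, \tag{2}
$$
the inverse of a harmonic Rayleigh quotient with target $\tau$. The choices $\tau=\pm\infty$ and $\tau=0$ give the two Barzilai–Borwein (BB) steps [2].

This quotient comes from eigenvalue computations, where one fixes a target inside the spectral interval [11]. In [6] it is observed that (2) then has a pole, and convergence is proved for varying targets that keep $\alpha_k$ in a suitable bounded interval. Here we ask what the original choice does: *does the method converge if $\tau\in(\lambda_1,\lambda_n)$ is kept fixed, at least for almost all starts?* The pole alone does not decide this. BB-type methods routinely recover from very long steps, and a typical iteration might rarely come close to the pole.

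To our knowledge the question has not been studied. The convergence theory of Raydan [12], Friedlander et al. [7], and Dai and Liao [5] uses that $\alpha_k$ is an average of the eigenvalues with positive weights. So does the sharp rate of Yang and Yuan [14], which settles all fixed targets outside $[\lambda_1,\lambda_n]$. An interior target gives weights of both signs.

The work closest to ours in technique is that of Li, Jiang and Hong [10]. They certify, by interval arithmetic, an attracting cycle of period seven for the normalized BB iteration, and deduce that BB converges only linearly on an open set for $n\ge4$. We borrow their plan of finding such a cycle, translating the spectrum, and adding eigenvalues of weight zero. A BB cycle cannot give divergence, however. We need a cycle with an inverse stepsize *outside* $[\lambda_1,\lambda_n]$, and we construct one analytically.

Section 2 fixes notation and recalls the case of exterior targets. In Section 3 we show that the answer to our question is positive for almost all starts when $n=2$, although every matrix and every interior target admit starts with arbitrarily fast divergence. Section 4 derives a normal form that no longer contains the target, and uses it to obtain divergence with periodic positive steps for nearly perfectly conditioned $3\times3$ matrices. The main result, divergence on an open set for all $n\ge5$, is Theorem 10 in Section 5. We end with conclusions in Section 6.

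## 2 Exterior and interior targets

Let $\mathbf v_1,\dots,\mathbf v_n$ be orthonormal eigenvectors of $A$, and write $\mathbf g_k=\sum_i\gamma_i^k\,\mathbf v_i$. Then (1)–(2) become
$$
\gamma_i^{k+1}=\Big(1-\frac{\lambda_i}{\alpha_k}\Big)\gamma_i^k,\qquad
\sum_i(\lambda_i-\tau)\,(\gamma_i^k)^2\,(\lambda_i-\alpha_{k+1})=0. \tag{3}
$$
As in [6, Alg. 1], there is no line search, and $\beta_0>0$ is an input. We call $(\mathbf x_0,\beta_0)$ a *start*. It is *regular* if neither the numerator nor the denominator of (2) ever vanishes, so that the method neither terminates nor breaks down.

The following is shown in [14, Cor. 1]. Let $\Psi$ be positive on the spectrum, and replace $A-\tau I$ in (2) by $\Psi(A)$. Then, for every start, the method terminates or satisfies
$$
\limsup_{k\to\infty}\|\mathbf g_k\|^{1/k}\le\frac{\kappa-1}{\kappa+1}. \tag{4}
$$
With $\Psi(\lambda)=|\lambda-\tau|$, this covers every $\tau\notin[\lambda_1,\lambda_n]$. We call the target *interior* if $\lambda_1<\tau<\lambda_n$.

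## 3 An analysis of the two-dimensional iteration

### 3.1 A linear recurrence

Let $n=2$ and $\lambda_1<\tau<\lambda_2$. If a component of $\mathbf g_1$ vanishes, the start is not regular. Otherwise, put
$$
r_k=\frac{\lambda_2-\tau}{\tau-\lambda_1}\Big(\frac{\gamma_2^k}{\gamma_1^k}\Big)^2,\qquad u_k=\log r_k .
$$
From (2),
$$
\beta_{k+1}=\frac{r_k-1}{\lambda_1(\kappa r_k-1)},\qquad
1-\lambda_1\beta_{k+1}=\frac{(\kappa-1)\,r_k}{\kappa r_k-1},\qquad
1-\lambda_2\beta_{k+1}=\frac{\kappa-1}{\kappa r_k-1}. \tag{5}
$$
Hence $u_{k+2}=u_{k+1}-2u_k$, which is the recurrence known for the BB method [2, 3]. Its solutions are
$$
u_k=\operatorname{Re}(w\mu^k),\qquad \mu=\tfrac12(1+\mathrm i\sqrt7)=\sqrt2\,e^{\mathrm i\theta},
$$
where $w\in\mathbb C$ depends on $(u_0,u_1)$ by a real linear bijection. We have $\pi/3<\theta<\pi/2$. Moreover, $\theta/\pi$ is irrational, since $2\cos2\theta=-3/2$ is not an algebraic integer. By (5), the start is regular if and only if $u_k\notin\{0,-\log\kappa\}$ for all $k$.

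The next lemma separates the usual BB decay from the effect of the pole. We write $\log^+t=\max\{\log t,0\}$, and $a\asymp b$ if $a/b$ lies between two positive constants.

**Lemma 1.** *For a regular start, there are numbers $D_k$ with $D_k\asymp2^{k/2}$ for large $k$, such that*
$$
\log\|\mathbf g_k\|=-D_k+\sum_{j=1}^{k-1}\log^+|\beta_j|+O(k).
$$
*In addition, $\log^+|\beta_{j+1}|=\log^+\big(|u_j+\log\kappa|^{-1}\big)+O(1)$.*

*Proof.* For $r>0$ we have $\max\{|r-1|,|\kappa r-1|\}\asymp1+r$. Therefore
$$
\max\{1,|\beta_{j+1}|\}\asymp\frac{1+r_j}{|\kappa r_j-1|}\asymp\max\{1,\,|u_j+\log\kappa|^{-1}\},
$$
which gives the second claim. With $u_j^\pm=\max\{\pm u_j,0\}$, it also follows from (5) that
$$
\log|1-\lambda_1\beta_{j+1}|=\log^+|\beta_{j+1}|-u_j^-+O(1),\qquad
\log|1-\lambda_2\beta_{j+1}|=\log^+|\beta_{j+1}|-u_j^++O(1).
$$
Summation yields the first formula with $D_k=\min\{\sum_{j\le k-2}u_j^+,\ \sum_{j\le k-2}u_j^-\}$. Clearly $D_k=O(2^{k/2})$.

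Since $u_0\ne0$, we have $w\ne0$. Among any six consecutive multiples of $\theta$, one lies within $\pi/4$ of any given angle, modulo $2\pi$. Thus among any six consecutive $j$, one has $u_j\ge|w|\,2^{(j-1)/2}$ and another has $u_j\le-|w|\,2^{(j-1)/2}$. This proves the lower bound on $D_k$. ∎

### 3.2 Superlinear convergence

We use Baker's theorem [1, Thm. 3.1] in the following form. For positive real algebraic numbers $\rho_1,\rho_2,\rho_3$, there is a constant $C$ such that, for $N\ge2$ and integers $|n_i|\le N$, the number $\sum_i n_i\log\rho_i$ is either zero or at least $N^{-C}$ in modulus.

**Theorem 2.** *Let $n=2$ and let the target be interior. Then $-\log\|\mathbf g_k\|\asymp2^{k/2}$ for large $k$, so that the method converges with R-order $\sqrt2$, in each of the following cases.*

1. *The start is regular and the stepsizes are bounded.*
2. *The start is regular, and $\tau$, $\beta_0$ and the entries of $A$, $\mathbf b$, $\mathbf x_0$ are algebraic.*
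3. *The step $\beta_0\notin\{\lambda_1^{-1},\lambda_2^{-1}\}$ is fixed, and the direction of $\mathbf g_0$ avoids a certain set of Hausdorff dimension zero.*

*Proof.* By Lemma 1, it suffices to have a regular start with $\log^+|\beta_k|=O(k)$. This settles case 1.

In case 2, the numbers $r_0,r_1,\kappa$ are algebraic, and $u_k+\log\kappa$ is a nonzero combination of their logarithms with integer coefficients of size $O(2^{k/2})$. Baker's theorem gives $|u_k+\log\kappa|\ge e^{-O(k)}$, as required.

In case 3, $u_1-u_0$ depends only on $\beta_0$. Hence $u_k=c_ku_0+c_k'$, where $c_k'$ is independent of $u_0$, $c_0=c_1=1$, and $c_{k+2}=c_{k+1}-2c_k$. All $c_k$ are odd, so only countably many $u_0$ give a start that is not regular. Furthermore, the inequality $|u_k+\log\kappa|<e^{-k}$ confines $u_0$ to an interval of length at most $2e^{-k}$. Since $\sum_ke^{-sk}<\infty$ for all $s>0$, the points lying in infinitely many of these intervals form a set of Hausdorff dimension zero. ∎

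### 3.3 Arbitrarily fast divergence

Divergence requires more than occasional huge steps: each must be large enough to outweigh the decay $D_k$ until the next one arrives. This can be arranged by the nested construction that Khintchine [9] used for singular pairs in Diophantine approximation.

**Theorem 3.** *Let $A$ be any SPD matrix, $\tau$ any interior target, and $\{\psi_k\}$ any positive sequence. There is a regular start with $\|\mathbf g_k\|\ge\psi_k$ for all large $k$. For $n=2$, such starts are dense.*

*Proof.* By taking $\mathbf g_0\in\operatorname{span}(\mathbf v_1,\mathbf v_n)$, we may assume that $n=2$. The map $(\mathbf x_0,\beta_0)\mapsto w$ is defined on a dense open set. It is an open map, because $u_0$ is a submersion in $\mathbf x_0$, and $u_1-u_0=2\log|(1-\beta_0\lambda_2)/(1-\beta_0\lambda_1)|$ has nonzero derivative in $\beta_0$. It therefore suffices to find a suitable $w$ in a given closed disk $B_1\subset\mathbb C$.

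Consider the lines $H_j=\{w:u_j=-\log\kappa\}$ and $H_j^0=\{w:u_j=0\}$. Lines with different indices are not parallel. If $w,w'$ are linearly independent over $\mathbb R$, the irrationality of $\theta/\pi$ gives a subsequence along which $u_j(w)\to\infty$ and $u_j(w')\to-\infty$. So the segment $[w,w']$ meets infinitely many $H_j$. This applies in particular to every nontrivial segment of a line $H_i$, as $0\notin H_i$.

The function
$$
G_k(w)=\prod_{j=0}^{k-2}\frac{(\kappa-1)\sqrt{r_j}}{|\kappa r_j-1|}
$$
is continuous with values in $(0,\infty]$, and is infinite on $H_j$ for $j\le k-2$. For a regular start, (5) gives
$$
\|\mathbf g_k\|\ge|\gamma_1^k\gamma_2^k|^{1/2}=|\gamma_1^1\gamma_2^1|^{1/2}\,G_k(w).
$$

Choose $j_1$ such that $H_{j_1}$ meets the interior of $B_1$. Suppose that $H_{j_m}$ meets the interior of a closed disk $B_m$. Choose $j_{m+1}>j_m$ such that $H_{j_{m+1}}$ crosses $H_{j_m}$ in the interior of $B_m$. On a neighborhood of the crossing point,
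$$
G_k\ge k\,\psi_k\qquad\text{for } j_m+2\le k\le j_{m+1}+1 .
$$
Inside this neighborhood, take a closed disk $B_{m+1}\subset B_m$ centered on $H_{j_{m+1}}$ that misses the finitely many lines $H_j$, $H_j^0$ with $j<j_{m+1}$.

A point of $\bigcap_mB_m$ lies on none of the lines, and satisfies $G_k\ge k\psi_k$ for all $k\ge j_1+2$. This proves the result. ∎

In combination with (4), we obtain a description of the safe fixed targets.

**Corollary 4.** *Let $\tau\notin\{\lambda_1,\lambda_n\}$. The method converges from every regular start if and only if $\tau\notin[\lambda_1,\lambda_n]$.*

By Theorem 2, the divergent starts of Theorem 3 are very special: they form a null set, need unbounded steps, and never occur for rational data. One might therefore expect interior targets to be harmless for typical data. We now show that all three restrictions disappear in higher dimensions.

## 4 A normal form and periodic stepsizes

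### 4.1 Eliminating the target

Assume that the eigenvalues are simple and different from $\tau$. Let $\lambda_*$ be an eigenvalue such that no other one lies between $\lambda_*$ and $\tau$, and let $\gamma_*^k$ be its gradient component. Fix $L\in\mathbb R$ and put
$$
\nu(z)=\frac{\chi}{L-z},\qquad\chi=\operatorname{sign}(\tau-\lambda_*).
$$
For the other $n-1$ eigenvalues, define *nodes* $z_i$ and *masses* $m_i^k$ by
$$
\lambda_i=\lambda_*+\nu(z_i),\qquad
m_i^k=\frac{(\lambda_i-\tau)(\lambda_i-\lambda_*)}{|\tau-\lambda_*|}\Big(\frac{\gamma_i^k}{\gamma_*^k}\Big)^2. \tag{6}
$$
The coefficient in front of the square is positive, by the choice of $\lambda_*$. Our normal form is the recursion
$$
\zeta_{k+1}=\frac{1+\sum_iz_i\,m_i^k}{\sum_im_i^k},\qquad
m_i^{k+1}=\Big(\frac{z_i-\zeta_k}{z_i-L}\Big)^2m_i^k. \tag{7}
$$

**Proposition 5.** *Let $\gamma_*^0\ne0$ and $\alpha_0=\lambda_*+\nu(\zeta_0)$, and take the $m_i^0$ from (6). Suppose that (7) is defined for all $k$, with $\zeta_k\ne L$ and $\lambda_*+\nu(\zeta_k)\ne0$. Then the start is regular, and for all $k$ we have (6) and $\alpha_k=\lambda_*+\nu(\zeta_k)$.*

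*Proof.* We use induction. For $\alpha=\lambda_*+\nu(\zeta)$,
$$
\frac{\lambda_i-\alpha}{\lambda_*-\alpha}=\frac{z_i-\zeta}{z_i-L}=-\chi\,(\lambda_i-\lambda_*)(z_i-\zeta).
$$
Since $\alpha_k\ne\lambda_*$, we have $\gamma_*^{k+1}\ne0$, and the first equality gives the update of the masses. By the second equality, the affine function $F(\alpha)=\mathbf g_k^T(A-\tau I)(A-\alpha I)\mathbf g_k$ satisfies
$$
F(\alpha)=(\lambda_*-\tau)(\gamma_*^k)^2(\lambda_*-\alpha)\Big(1+\sum_im_i^k(z_i-\zeta)\Big).
$$
Thus $F$ is not identically zero, and it vanishes at the nonzero number $\lambda_*+\nu(\zeta_{k+1})$. Both coefficients of $F$ are therefore nonzero, and its root is $\alpha_{k+1}$. ∎

### 4.2 From cycles to divergence

Neither $\tau$ nor $\lambda_*$ appears in (7). We may therefore first look for an orbit, and position the spectrum afterwards. By a *cycle* we mean an orbit of (7) of period seven, with distinct nodes, nonnegative masses, and all $z_i,\zeta_k\ne L$. It is *exposed* if, for one of the signs $\chi$,
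$$
\nu_{\min}:=\min_k\nu(\zeta_k)<\min\{0,\ \min_i\nu(z_i)\}.
$$
This says that some inverse stepsize lies to the left of the whole spectrum.

**Lemma 6.** *For an exposed cycle and $R>1$, there are an SPD matrix, an interior target, and a regular start that realize the cycle, such that $\lambda_*>|\nu_{\min}|$, all $\alpha_k$ are positive, and*
$$
\prod_{k=0}^6\Big|1-\frac{\lambda_*}{\alpha_k}\Big|>R^7. \tag{8}
$$
*In particular, $\|\mathbf g_k\|\ge cR^k$ for some $c>0$.*

*Proof.* Put $\lambda_*=t-\nu_{\min}$ with $t>0$, and let $A$ be diagonal with entries $\lambda_*$ and $\lambda_*+\nu(z_i)$. These are positive, and so are the numbers $\alpha_k=\lambda_*+\nu(\zeta_k)$. The product in (8) equals $\prod_k|\nu(\zeta_k)|/\alpha_k$. It tends to infinity as $t\to0$, since $\min_k\alpha_k=t$. Fix $t$ such that (8) holds.

Take $\tau$ with $\operatorname{sign}(\tau-\lambda_*)=\chi$, closer to $\lambda_*$ than any other eigenvalue on that side. Set $\beta_0=\alpha_0^{-1}$ and $\gamma_*^0=1$, and solve (6) for the other components of $\mathbf g_0$. Proposition 5 applies, and (3) and (8) give $|\gamma_*^k|\ge cR^k$. By (4), the target is interior. ∎

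Both of our cycles have $L>1$ and use the nodes $-1$ and $1$. We write their masses as $\frac12M_ke^{-\varphi_k}$ and $\frac12M_ke^{\varphi_k}$. If there are two more nodes $p,q$ with masses $S_k,T_k$, then (7) reads
$$
\zeta_{k+1}=\frac{1+M_k\sinh\varphi_k+pS_k+qT_k}{M_k\cosh\varphi_k+S_k+T_k}, \tag{9}
$$
$$
M_{k+1}=\ell\,|\zeta_k^2-1|\,M_k,\qquad
\varphi_{k+1}=\varphi_k+d-\begin{cases}2\operatorname{artanh}\zeta_k,&|\zeta_k|<1,\\ 2\operatorname{artanh}(1/\zeta_k),&|\zeta_k|>1,\end{cases} \tag{10}
$$
$$
S_{k+1}=\Big(\frac{p-\zeta_k}{p-L}\Big)^2S_k,\qquad
T_{k+1}=\Big(\frac{q-\zeta_k}{q-L}\Big)^2T_k, \tag{11}
$$
where $\ell=(L^2-1)^{-1}$ and $d=2\operatorname{arsinh}\sqrt\ell$.

We will scale all quantities by powers of a small parameter $\varepsilon>0$. The exponents are found by keeping only dominant terms, in the spirit of the simplified model of Dai and Fletcher [4]. The proofs concern the exact recursion.

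*From now on, $\mathcal O(\varepsilon^j)$ denotes $\varepsilon^j$ times a function that is real analytic, near $\varepsilon=0$, jointly in $\varepsilon$ and the scaled variables and parameters.* Such a term remains $\mathcal O(\varepsilon^j)$ after differentiation with respect to a scaled variable.

### 4.3 Well-conditioned examples in three dimensions

**Theorem 7.** *For all $R>1$ and $\kappa_0>1$, there are a $3\times3$ SPD matrix with $\kappa<\kappa_0$, an interior target, and a regular start, such that $\beta_{k+7}=\beta_k>0$ and $\|\mathbf g_k\|\ge cR^k$ for all $k$ and some $c>0$.*

*Proof.* Use only the nodes $\pm1$, and let $\ell=\varepsilon^2$. Then $L=\varepsilon^{-1}+\frac12\varepsilon+\mathcal O(\varepsilon^3)$ and $d=2\varepsilon+\mathcal O(\varepsilon^3)$. With $(n_{-1},n_0,\dots,n_7)=(1,3,3,-1,-5,-3,-1,1,3)$, write
$$
M_k=\varepsilon^{n_k}e^{\varepsilon^2X_k},\qquad\varphi_k=\varepsilon Y_k,\qquad
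\zeta_k=\begin{cases}\varepsilon^{-n_{k-1}}e^{-\varepsilon^2E_k},&k=0,1,2,7,\\ \tanh(\varepsilon a_k),&k=3,4,5,6.\end{cases}
$$
Successive substitution in (9)–(10) shows that all scaled quantities are analytic in $(\varepsilon,Y_0,E_0,X_0)$. Up to $\mathcal O(\varepsilon)$, they satisfy
$$
\begin{aligned}
Y_1&=Y_0,& X_1&=X_0-2E_0-1,\\
Y_{k+1}&=Y_k+2,& X_{k+1}&=X_k-2E_k&&(k=1,2),\\
Y_{k+1}&=Y_k+2-2a_k,\quad& X_{k+1}&=X_k-a_k^2&&(k=3,\dots,6),
\end{aligned}
$$
where
$$
E_1=X_0+\tfrac12Y_0^2,\quad E_2=X_1+\tfrac12Y_1^2,\quad E_7=X_6+\tfrac12Y_6^2-Y_6,\quad
(a_3,\dots,a_6)=(Y_2+1,\,Y_3,\,Y_4,\,Y_5+1).
$$
At $\varepsilon=0$, with $Y=Y_0$, this gives
$$
(Y_1,\dots,Y_7)=(Y,\ Y+2,\ Y+4,\ -Y,\ -3Y-6,\ -Y-4,\ 5Y+8).
$$
So $Y_7=Y$ for $Y=-2$. For this value, $(a_3,\dots,a_6)=(1,2,2,1)$ and
$$
E_7=2E_0-3X_0-12,\qquad X_7=2E_0-3X_0-17 .
$$
Hence $(Y_0,E_0,X_0)=(-2,\frac32,-\frac72)$ is a fixed point of the limiting seven-step map, and its Jacobian has eigenvalues $5,-1,0$. By the implicit function theorem, we obtain a cycle for all small $\varepsilon>0$, with $L-\zeta_0=2\varepsilon+\mathcal O(\varepsilon^2)$.

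For $\chi=-1$ we have $\nu(\zeta_0)\sim-(2\varepsilon)^{-1}$ and $\nu(\pm1)\sim-\varepsilon$, so the cycle is exposed. The matrix from Lemma 6 has eigenvalues $\lambda_*$ and $\lambda_*+\nu(\pm1)$, with $\lambda_*>|\nu(\zeta_0)|$. Therefore $\kappa\to1$ as $\varepsilon\to0$. ∎

By case 1 of Theorem 2, three is the smallest dimension in which the method can diverge with bounded stepsizes.

## 5 Divergence on an open set

The cycle of Theorem 7 is unstable. To get an attracting one, we start from another unstable cycle on the nodes $\pm1$, and add two light masses at nodes very close to some of the $\zeta_k$. By (11), these masses respond strongly to small changes of those $\zeta_k$, and through (9) they act back on later steps. We choose their sizes so that this feedback stabilizes the cycle.

### 5.1 Scaled variables

Let $\omega=1+\frac74\varepsilon^3$ and $\ell=\varepsilon^8\omega^2$, so that $L=\varepsilon^{-4}(1+\mathcal O(\varepsilon^3))$ and $d=\mathcal O(\varepsilon^4)$. The first two rows of Table 1 define reference values. They satisfy $\bar M_{k+1}=\ell\,\bar\zeta_k^2\,\bar M_k$ for $k=0,\dots,3$, and $\bar M_{k+1}=\ell\,\bar M_k$ for $k=4,5,6$.

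**Table 1.** Reference values, and exponents $j$ for which $S_k$ and $T_k$ will be shown to be $\mathcal O(\varepsilon^j)$. The column for $k=7$ equals that for $k=0$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\bar M_k$ | $\varepsilon^{10}\omega^2$ | $\varepsilon^{14}\omega^4$ | $\varepsilon^2$ | $\varepsilon^{-18}\omega^{-6}$ | $\varepsilon^{-14}\omega^{-4}$ | $\varepsilon^{-6}\omega^{-2}$ | $\varepsilon^2$ |
| $\bar\zeta_k$ | $\varepsilon^{-2}$ | $\varepsilon^{-10}\omega^{-3}$ | $\varepsilon^{-14}\omega^{-4}$ | $\varepsilon^{-2}$ | – | – | – |
| $S_k$ | 13 | 23 | 11 | −9 | 1 | 5 | 9 |
| $T_k$ | 18 | 18 | 26 | 18 | 18 | 18 | 18 |

The two additional nodes depend on parameters $P$ and $Q$:
$$
p=\varepsilon^{-2}(1+\varepsilon^3+\varepsilon^4P),\qquad q=\bar\zeta_1\,(1+\varepsilon^4Q).
$$
We introduce scaled variables by
$$
M_k=\bar M_k\,e^{\varepsilon^4X_k},\qquad\varphi_k=\varepsilon^2Y_k,\qquad
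\zeta_k=\begin{cases}\bar\zeta_k\,e^{-\varepsilon^4E_k},&k=0,1,2,3,7,\\ \tanh(\varepsilon^2a_k),&k=4,5,6,\end{cases}
$$
and, for $k=0$ and $k=7$,
$$
S_k=\bar M_0\,\varepsilon^3\big(\tfrac74+\varepsilon U_k\big),\qquad T_k=\bar M_1\,\varepsilon^4V_k .
$$
We drop the index $0$ on the scaled variables. For fixed $\varepsilon>0$, the variables $(Y,E,X,U,V)$ are local coordinates for the state of (7).

### 5.2 Expansion of the seven-step map

**Lemma 8.** *The scaled variables after up to seven steps are analytic in $(\varepsilon,Y,E,X,U,V,P,Q)$ near $\varepsilon=0$. Up to $\mathcal O(\varepsilon^2)$,*
$$
\begin{aligned}
E_1&=X+U+\tfrac12Y^2,\\
E_3&=-2E-X-2U-\tfrac12Y^2-3Y+3,\\
E_7&=6E-X+2U-2V+\tfrac32Y^2+Y-6,\\
X_7&=6E-X+2U-2V-4Y^2+22Y-30.
\end{aligned} \tag{12}
$$
*Moreover, with a function $c(\varepsilon)=\mathcal O(\varepsilon^2)$ of $\varepsilon$ alone,*
$$
Y_7=8+c(\varepsilon)-Y+2\varepsilon^4(E+3E_3)+\mathcal O(\varepsilon^5), \tag{13}
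$$
$$
\tfrac74+\varepsilon U_7=\big(\tfrac74+\varepsilon U\big)\big(1+\varepsilon(P+E)\big)^2\big(1+\varepsilon(P+E_3)\big)^2\big(1+14\varepsilon^2+\mathcal O(\varepsilon^3)\big), \tag{14}
$$
$$
V_7=V\,(Q+E_1)^2+\mathcal O(\varepsilon^3). \tag{15}
$$

*Proof.* We proceed by induction on $k$. Each formula below for time $k+1$ uses only the analyticity and the orders in Table 1 up to time $k$. For brevity, we group the formulas by equation.

*The light masses.* We have $L-p=\varepsilon^{-4}(1-\varepsilon^2+\mathcal O(\varepsilon^3))$ and
$$
p-\zeta_k=\begin{cases}\varepsilon\,(1+\varepsilon(P+E_k)+\mathcal O(\varepsilon^5)),&k=0,3,\\ -\varepsilon^{-10}(1+\mathcal O(\varepsilon^3)),&k=1,\\ -\varepsilon^{-14}(1+\mathcal O(\varepsilon^3)),&k=2,\\ \varepsilon^{-2}(1+\mathcal O(\varepsilon^3)),&k=4,5,6,\end{cases}
\qquad
\frac{q-\zeta_k}{q-L}=\begin{cases}\varepsilon^4(Q+E_1+\mathcal O(\varepsilon^4)),&k=1,\\ -\varepsilon^{-4}(1+\mathcal O(\varepsilon^3)),&k=2,\\ 1+\mathcal O(\varepsilon^6),&\text{otherwise.}\end{cases}
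$$
By (11), these give the last two rows of Table 1. The products over the seven steps give (14) and (15).

*The quotients.* Insert the orders from Table 1 in (9), and note that $qT_k=\mathcal O(\varepsilon^8)$ for all $k$. This yields
$$
\zeta_1=\frac{1+\mathcal O(\varepsilon^8)}{\bar M_0\,\big(\omega+\varepsilon^4(X+\frac12Y^2+U)+\mathcal O(\varepsilon^8)\big)},\qquad
\zeta_2=\frac{1+\mathcal O(\varepsilon^8)}{\bar M_1\,\big(1+\varepsilon^4(X_1+\frac12Y_1^2+V)+\mathcal O(\varepsilon^8)\big)},
$$
$$
\zeta_{k+1}=\frac{1+\varepsilon^4Y_k+\mathcal O(\varepsilon^7)}{\varepsilon^2\big(1+\varepsilon^4(X_k+\frac12Y_k^2)+\mathcal O(\varepsilon^7)\big)}\qquad(k=2,6),
$$
$$
\zeta_{k+1}=\tanh\varphi_k+\mathcal O(\varepsilon^7)\quad(k=3,4),\qquad
\zeta_6=\tanh\varphi_5+\varepsilon^6+\mathcal O(\varepsilon^7).
$$
Consequently, $(a_4,a_5,a_6)=(Y_3,\,Y_4,\,Y_5+\varepsilon^4)+\mathcal O(\varepsilon^5)$ and, up to $\mathcal O(\varepsilon^3)$,
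$$
E_1=X+\tfrac12Y^2+U,\qquad E_2=X_1+\tfrac12Y_1^2+V,\qquad E_{k+1}=X_k+\tfrac12Y_k^2-Y_k\quad(k=2,6). \tag{16}
$$

*The masses at $\pm1$.* Write $\doteq$ for equality up to $\mathcal O(\varepsilon^5)$ and up to a term $\mathcal O(\varepsilon^2)$ that depends on $\varepsilon$ alone. The second equation of (10) gives
$$
Y_1\doteq Y_2\doteq Y_3\doteq Y-2-2\varepsilon^4E,\qquad
Y_4\doteq Y_3-2-2\varepsilon^4E_3,\qquad
Y_{k+1}\doteq Y_k-2Y_{k-1}\quad(k=4,5,6).
$$
Thus $Y_7\doteq2Y_3-3Y_4$, which is (13). Up to $\mathcal O(\varepsilon^2)$, we also get $(Y_4,Y_5,Y_6)=(Y-4,\,-Y,\,8-3Y)$. The first equation of (10), together with (16), now gives to the same accuracy
$$
\begin{aligned}
X_1&=X-2E-1,\\
X_2&=X_1-2E_1=-2E-X-2U-Y^2-1,\\
X_3&=X_2-2E_2=2E-3X-2U-2V-2Y^2+4Y-3,\\
X_4&=X_3-2E_3-1=6E-X+2U-2V-Y^2+10Y-10,\\
X_5&=X_4-(Y-2)^2,\qquad X_6=X_5-(Y-4)^2,\qquad X_7=X_6-Y^2 .
\end{aligned}
$$
These formulas and (16) yield (12). ∎

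### 5.3 An attracting cycle

**Proposition 9.** *For all sufficiently small $\varepsilon>0$, there are $P$ and $Q$ such that (9)–(11) has an exposed cycle with positive masses, at which the Jacobian of the seven-step map has spectral radius less than one.*

*Proof.* **Part I. Existence.** Prescribe $U=0$ and $V=\frac{33}8$, and regard the five fixed point equations as equations for $(Y,E,X,P,Q)$. At $\varepsilon=0$, equation (14) becomes $U_7=U+\frac72(2P+E+E_3)$. By Lemma 8, a solution at $\varepsilon=0$ is
$$
Y=4,\qquad E=-\tfrac{167}{16},\qquad X=E-28,\qquad P=-\tfrac12(E+E_3),\qquad Q=1-E_1 .
$$
At this solution,
$$
E_3-E=\tfrac{211}4>0. \tag{17}
$$
The Jacobian of the equations with respect to the unknowns is block triangular, with the invertible diagonal blocks $-2$, $\begin{bmatrix}5&-1\\6&-2\end{bmatrix}$, $7$, and $\frac{33}4$. The implicit function theorem gives a solution that is analytic in $\varepsilon$. By (15), it satisfies $Q+E_1=1+\mathcal O(\varepsilon^3)$.

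For small $\varepsilon>0$ it follows that $L<\zeta_1<q<\zeta_2$, while the remaining nodes and $\zeta_k$ are smaller than $L$. For $\chi=1$, the function $\nu$ is positive on $(-\infty,L)$, and negative and increasing on $(L,\infty)$. Hence the cycle is exposed.

**Part II. The limiting Jacobian.** Now keep $P,Q$ fixed, and let $J(\varepsilon)$ be the Jacobian of the seven-step map with respect to $(Y,E,X,U,V)$ at the fixed point. Differentiating (15) and the logarithm of (14), we get
$$
\mathrm dU_7=\mathrm dU+h_0\,\mathrm dE+h_3\,\mathrm dE_3+\mathcal O(\varepsilon^2),\qquad
\mathrm dV_7=\mathrm dV+\tfrac{33}4\,\mathrm dE_1+\mathcal O(\varepsilon^3),
$$
where $h_k=\frac72\,(1+\varepsilon(P+E_k))^{-1}$. By (13), $Y=4+\mathcal O(\varepsilon^2)$. Therefore
$$
J(\varepsilon)=\begin{bmatrix}
-1&0&0&0&0\\
13&6&-1&2&-2\\
-10&6&-1&2&-2\\
-7h_3&h_0-2h_3&-h_3&1-2h_3&0\\
33&0&\frac{33}4&\frac{33}4&1
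\end{bmatrix}+\mathcal O(\varepsilon^2).
$$
The trailing $4\times4$ block of the displayed matrix has two equal rows. It thus has the eigenvalue $0$, and its other eigenvalues are those of its restriction to $E=X$, which is
$$
\begin{bmatrix}5&2&-2\\ h_0-3h_3&1-2h_3&0\\ \frac{33}4&\frac{33}4&1\end{bmatrix}.
$$
With $\eta=\xi-1$, we find
$$
\det(\xi I-J)=\xi(\xi+1)\Big(\eta^3+(2h_3-4)\,\eta^2+\big(\tfrac{33}2-2h_0-2h_3\big)\eta+\tfrac{33}2(h_0-h_3)\Big)+\mathcal O(\varepsilon^2). \tag{18}
$$
At $\varepsilon=0$, the cubic factor is $\eta\,(\eta^2+3\eta+\frac52)$. So $J(0)$ has the simple eigenvalues
$$
0,\qquad\tfrac12(-1\pm\mathrm i),\qquad1,\qquad-1 .
$$
The first three stay inside the unit disk for small $\varepsilon$. The last two stay real and are analytic in $\varepsilon$. It remains to show that both move inward.

**Part III. The eigenvalue near $1$.** By (17), $h_0-h_3=\frac72\cdot\frac{211}4\,\varepsilon+\mathcal O(\varepsilon^2)$. Hence (18) gives
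$$
\xi=1-\tfrac{33}5\,(h_0-h_3)+\mathcal O(\varepsilon^2)<1
$$
for small $\varepsilon>0$.

**Part IV. The eigenvalue near $-1$.** Direct multiplication shows that $J(0)\,\mathbf w=-\mathbf w$ for
$$
\mathbf w=(1,\,-25,\,-2,\,14,\,-66)^T .
$$
By (12), the derivative of $E_3$ in the direction $\mathbf w$ at $\varepsilon=0$ is $-7+50+2-28=17$. Normalize the corresponding eigenvector of $J(\varepsilon)$ to have first entry one, so that it equals $\mathbf w+\mathcal O(\varepsilon)$. The first row of $J(\varepsilon)$ is known up to $\mathcal O(\varepsilon^5)$ from (13). Applying this row to the eigenvector gives
$$
\xi=-1+2\varepsilon^4(-25+3\cdot17)+\mathcal O(\varepsilon^5)=-1+52\,\varepsilon^4+\mathcal O(\varepsilon^5)>-1
$$
for small $\varepsilon>0$. ∎

### 5.4 Proof of robust divergence

We can now state the main result. Openness refers to the space of all data $(A,\mathbf b,\tau,\mathbf x_0,\beta_0)$, with $A$ ranging over the symmetric matrices.

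**Theorem 10.** *Let $n\ge5$ and $R>1$. There are a nonempty open set $\Omega$ of data and positive constants $c,\beta_-,\beta_+$ with the following properties. For all data in $\Omega$, the matrix $A$ is SPD, the target is interior, the start is regular, and the method (1)–(2) satisfies*
$$
\beta_-\le\beta_k\le\beta_+\qquad\text{and}\qquad\|\mathbf g_k\|\ge c\,R^k\qquad\text{for all }k\ge0 .
$$

*Proof.* Fix a cycle from Proposition 9. If $n>5$, add $n-5$ distinct nodes $z_i\in(-1,1)$ with mass zero, so close to $\zeta_4$ that
$$
\prod_{k=0}^6\Big(\frac{z_i-\zeta_k}{z_i-L}\Big)^2<1 .
$$
The cycle remains exposed. The Jacobian of the enlarged seven-step map is block triangular, and these products are its new eigenvalues. Its spectral radius is thus still less than one. In a suitable norm, every sufficiently small closed ball $B$ around the fixed point is therefore mapped into its own interior.

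Lemma 6 provides data that realize the cycle and satisfy (8). Choose $B$ so small that, from every state in $B$, the next seven steps of (7) are defined, $\zeta_k\ne L$, the numbers $\alpha_k=\lambda_*+\nu(\zeta_k)$ are positive, and (8) holds. Keep $L$ fixed. By compactness, these properties and the invariance of $B$ persist under small changes of $\lambda_*$ and the nodes. Moreover, $\alpha_k$ and $|1-\lambda_*/\alpha_k|$ stay between positive constants.

The eigenvalues of our matrix are simple and differ from $\tau$, and we have $\gamma_*^0\ne0$ and $\alpha_0\ne\lambda_*$. Hence $\lambda_*$, $|\gamma_*^0|$, the nodes, $\zeta_0$, and the initial masses depend continuously on the data. For all data in a small neighborhood $\Omega$, the initial state therefore lies in $B$, and the orbit returns to $B$ every seven steps. Proposition 5 shows that the start is regular and gives the bounds on $\beta_k$. Finally, by (3) and (8), $|\gamma_*^k|$ grows by a factor of more than $R^7$ between consecutive returns, and the factors of the intermediate steps are bounded below. Since $\|\mathbf g_k\|\ge|\gamma_*^k|$, the proof is complete. ∎

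**Remark 11.** Being open, $\Omega$ has positive measure and contains rational data, in contrast with Theorem 2. As all steps are positive, a rule that only replaces negative steps is never triggered. The target needs no fine tuning: in Lemma 6 it may be any point of the gap $(\lambda_2,\lambda_3)$, which covers all but a fraction $O(\varepsilon^2)$ of the spectral interval. By scaling $A$ and $\tau$, any prescribed value of $\beta_0$ can be used.

**Remark 12.** The matrices of Theorem 10 have condition numbers of order $\varepsilon^{-10}$, and we give no lower bound on the size of $\Omega$. The theorem rules out an almost-everywhere convergence result, but it does not say that divergence is frequent in practice. It also does not concern [6, Alg. 2], where safeguards and a nonmonotone line search enforce convergence [13].

## 6 Conclusions

We have studied the harmonic stepsize with a target that is fixed inside the spectral interval, as is customary for eigenvalue problems. Apart from the two endpoints, a fixed target guarantees convergence exactly when it lies outside $[\lambda_1,\lambda_n]$.

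The way in which an interior target fails depends on the dimension. For $n=2$, divergence may be arbitrarily fast, but it is confined to a null set that contains no algebraic data. For $n=3$, it occurs with periodic positive steps on almost perfectly conditioned problems. For $n\ge5$, it can be stable under all small perturbations of the data.

Two questions remain open. The first is whether divergence occurs on a set of positive measure for $n=3$ or $n=4$; the recent analysis of the three-dimensional BB method by Gu [8] may be useful here. The second is whether Theorem 10 holds with condition numbers close to one.
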